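# An Arithmetic Criterion for the Gibbs Phase Rule in Mixtures with Polynomial Enthalpy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a *given* model of a mixture obeys the Gibbs phase rule, and so has a unique equilibrium, at almost every temperature and feed. The pressure is fixed, and the excess Gibbs free energy is a rational function of composition. We prove that a regular solution of $n$ substances obeys the rule unless its interaction parameters satisfy a linear relation with integer coefficients of size at most $(n+1)(n!)^3$. For models with reactions, several phase classes and any rational excess entropy, we prove the rule when the enthalpy is polynomial and its parameters, which must include the pure-substance and binary terms, are algebraically independent. Without any condition on the parameter values, we show that at almost every temperature and feed at most $n!(n+1)!/2^n$ phases of one class coexist. This bound applies to the Margules, Redlich–Kister, van Laar and NRTL models with temperature-independent interaction energies. It does not depend on the degree of the model, and $n!$ phases can occur. We also exhibit a mixture of 8 substances, with no permutation symmetry, in which 14 phases coexist on an open set of temperatures and feeds. The proofs combine the tangent-plane criterion with Ax's transcendence theorem.

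**Keywords:** Gibbs phase rule, chemical and phase equilibrium, global optimization, tangent-plane criterion, uniqueness, functional transcendence.

## 1. Introduction

The equilibrium of a mixture at given temperature and pressure is a global minimum of its Gibbs free energy (GFE). Finding it is called the phase equilibrium problem (PEP) when the substances do not react, and the chemical equilibrium problem (CEP) when they do. What the user wants is the list of phases, with the class, composition and amount of each.

That list is expected to satisfy the phase rule of Gibbs [9]. If there are $m$ conserved quantities and the pressure is fixed, then $K$ coexisting phases should have $m+1-K$ degrees of freedom. At a typical temperature and feed there should be at most $m$ phases, and the balance equations should determine their amounts. The usual derivation counts equations and unknowns, and assumes that the equations are independent. In this paper we prove the rule for explicit models.

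The tangent-plane criterion of Baker et al. [3], extended to reactions by Jiang et al. [10], characterizes the global minima. McKinnon and Mongeau [12] extend it to several phase classes. On it they base the GILO algorithm, which alternates local and global steps in the manner of Michelsen [13] and terminates if there are finitely many Kuhn-Tucker values. They show by Carathéodory's theorem that *some* global minimum has at most $m$ phases. They also stress that the minimizer, more than the minimum value, is the object of the calculation. Carathéodory's theorem does not say whether the minimizer is unique, or whether other minimizers have more phases. These questions are our starting point.

Noll [14] and Feinberg [8] examine the phase rule by convex analysis. Rabier and Griewank [16] study it for energy functions that are generic in a function space. A genericity theorem does not tell whether a prescribed function is exceptional, and exceptions exist: Scott [17] and Wheeler [18] discuss the additional phases caused by symmetry, as in mixtures of enantiomers. We know of no earlier explicit condition on the parameters of a non-convex model, with an arbitrary number of substances, that guarantees the rule.

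Our main tool is a theorem of Ax [2]. It has recently been used to prove that Gaussian mixtures have finitely many critical points, by Wang (see the account in [15]), Okuno [15], and Améndola and Rodriguez [1]. Our preliminary Theorem 1 applies the same idea. The principle that Ax's theorem explains intersections of excessive dimension by multiplicative relations is familiar from the work of Zilber [20]. The new observation here is that, when the temperature and the feed vary together, the equilibrium equations force *equality* in Ax's inequality. All our results on the phase rule come from this equality.

The rest of the paper has five sections. Section 2 sets out the models and the problem. Section 3 proves that the possible phases are finite in number and derives the equality. Section 4 contains the main results: two criteria for the phase rule (Theorems 3 and 4) and a bound on the number of phases that needs no arithmetic hypothesis (Theorem 5). Section 5 gives examples and the consequences for computation, and Section 6 concludes.

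Throughout, amounts are in moles, $n$ is the number of substances and $m$ is the number of independent balance constraints. These last two are $n_s$ and $m_b$ in [12].

## 2. The Minimization Problem and the Models

Let $\bar X=\{x\in\mathbb R^n: x\ge0,\ \sum_i x_i=1\}$, and let $X$ be its relative interior. Let $\tau$ be a finite set of phase classes. A *phase* is a pair $(\eta,x)\in\tau\times\bar X$. The inverse temperature $\beta=1/RT$ ranges over an open interval $J\subset(0,\infty)$.

A *rational model* is one in which the molar GFE of class $\eta$, divided by $RT$, is

$$f_\eta(x;\beta)=\sum_{i=1}^n x_i\log(\sigma_{i\eta}x_i)+e_\eta(x)+\beta\, g_\eta(x,E(\beta)). \tag{1}$$

Here the $\sigma_{i\eta}$ are positive constants, and $E(\beta)$ is a finite, possibly empty, list of exponentials $E_l=\exp(\lambda_l\beta)$ with $\lambda_l\in\mathbb R$. The functions $e_\eta$ and $g_\eta$ are rational with real coefficients, and their denominators do not vanish for $x\in\bar X$, $\beta\in J$. When $E$ is absent, $g_\eta$ is the enthalpy and $-Re_\eta$ is the excess entropy. We call the model *enthalpic* if every $e_\eta$ is zero. A class is *ideal* if $e_\eta=0$ and $g_\eta$ is linear in $x$.

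The *regular solution* has one class, with

$$f(x;\beta)=\sum_i x_i\log x_i+\beta\sum_{p<q}\chi_{pq}x_px_q. \tag{2}$$

It is also known as the two-suffix Margules model, or the Flory–Huggins model with equal molecular sizes. The higher Margules and Redlich–Kister expansions, the van Laar equations (without poles on $\bar X$) and the NRTL equation are enthalpic when their interaction energies and non-randomness parameters are constant. For NRTL, $E$ lists the local-composition weights. An ideal vapour with constant latent heats is an ideal class. Margules or Redlich–Kister coefficients of the form $c_0+c_1/T$ give rational models with $e_\eta\ne0$.

The conserved quantities are described by an $m\times n$ integer matrix $A$ of rank $m$. Its row space is assumed to contain a strictly positive vector, which expresses conservation of mass. For the PEP, $A=I$. The *feed* $b$ lies in the open cone $B=\{AZ:Z>0\}$. The problem is

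$P(\beta,b)$:

$$\min\ \sum_{k=1}^K y_k f_{t_k}(x_k;\beta)\quad\text{subject to}\quad \sum_{k=1}^K y_kAx_k=b,\quad y_k>0. \tag{3}$$

The minimum is over $K$, the amounts $y_k$ and distinct phases $(t_k,x_k)$, whose order is ignored. An *equilibrium* is a global minimizer.

For a function $\psi$ of composition, let $\psi^{(i)}$ be the partial molar quantity

$$\psi^{(i)}=\psi+\partial_i\psi-\sum_p x_p\,\partial_p\psi,\qquad\text{so that}\qquad \sum_i x_i\psi^{(i)}=\psi \ \text{ on } X. \tag{4}$$

A feasible point with all $x_k\in X$ is a Kuhn-Tucker (KT) point if, for some $\alpha\in\mathbb R^m$, each of its phases $(\eta,x)$ satisfies

$$\log(\sigma_{i\eta}x_i)+e^{(i)}_\eta(x)+\beta g^{(i)}_\eta(x,E)=(A^T\alpha)_i,\qquad 1\le i\le n. \tag{5}$$

Its objective value is then $\alpha^Tb$. We use the tangent-plane criterion [12, Theorem 1] in the following form.

**Lemma 1** *For each $(\beta,b)\in J\times B$ there is a unique $\alpha\in\mathbb R^m$ such that*

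*(i) $f_\eta(x;\beta)\ge\alpha^TAx$ for every phase $(\eta,x)$;*

*(ii) $b$ is a non-negative combination of vectors $Ax$, with $(\eta,x)$ in the set $C(\beta,b)$ of phases for which equality holds in (i).*

*The equilibria are the feasible points whose phases all lie in $C(\beta,b)$. Every phase in $C(\beta,b)$ has $x\in X$ and satisfies (5).*

**Proof:** The minimum in (3) is attained, by Carathéodory's theorem and compactness. The optimal value is a convex, positively homogeneous function of the feed. Any subgradient at the interior point $b$ satisfies (i) and (ii).

For any such $\alpha$, the objective equals $\alpha^Tb+\sum_k y_k(f_{t_k}(x_k;\beta)-\alpha^TAx_k)$. This gives the description of the equilibria. Moving a distance $\epsilon$ from a boundary point of $\bar X$ towards its centre changes $f_\eta-\alpha^TAx$ by $c\,\epsilon\log\epsilon+O(\epsilon)$, with $c>0$. Hence equality in (i) occurs only in $X$, where it implies (5). Finally, (5) at any phase of one fixed equilibrium determines $\alpha$. □

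We call $C(\beta,b)$ the *contact set*.

A set is *definable* if it can be described by a first-order formula using real constants, arithmetic, inequalities and $\exp$. We need three facts from [19, 6].

- A definable set is a finite union of definable *cells*, each analytically isomorphic to a point or to a connected open subset of a Euclidean space.
- The cells can be chosen to be compatible with finitely many given definable sets, and so that finitely many given definable functions are analytic on each cell.
- In a definable family of finite sets, the cardinalities are bounded.

"Almost every $(\beta,b)$" will mean every point of $J\times B$ outside a finite union of cells of dimension at most $m$. A statement that holds in this sense holds, at all but finitely many temperatures, on an open set of feeds of full measure.

We say that a model *obeys the phase rule* if the following hold at almost every $(\beta,b)$.

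1. The equilibrium is unique, and its $K$ phases make up the whole contact set.
2. The vectors $Ax_1,\dots,Ax_K$ are linearly independent, so $K\le m$.
3. The map $(\beta,b)\mapsto(\beta,x_1,\dots,x_K)$ is analytic, and its derivative has rank $m+1-K$.

The rank in the third statement is the number of degrees of freedom.

## 3. The Algebraic Structure of the Contact Set

Let $U$ be a connected open subset of a Euclidean space. Quotients of real analytic functions on $U$ form a field, and the fields below are subfields of it. For a finite list $\phi$ of analytic functions, $\operatorname{rk}\phi$ is the largest rank of its Jacobian matrix on $U$. Transcendence degrees, written $\operatorname{td}$, are over $\mathbb R$ unless stated otherwise. Monomials may have negative exponents.

Ax's theorem [2, Theorem 3] gives the following. If $w=(w_1,\dots,w_r)$ are positive analytic functions, and no monomial $w^\nu$ with $0\ne\nu\in\mathbb Z^r$ is constant, then

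$$\operatorname{td}\mathbb R(w,\log w)\ge r+\operatorname{rk}w. \tag{6}$$

**Lemma 2** *Let $u$ be a finite list of positive analytic functions on $U$. There are monomials $w_1,\dots,w_r$ in $u$, where $r\ge 0$, vectors $\nu_j\in\mathbb Z^r$ and constants $\gamma_j>0$, such that*

$$u_j=\gamma_jw^{\nu_j}\quad\text{for all } j, \tag{7}$$

*and such that the following holds. If $\phi$ is a finite list of analytic functions and $\mathbb R(\phi)$ contains every $u_j$ and every $\log u_j$, then*

$$\operatorname{td}\mathbb R(\phi)\ge r+\operatorname{rk}\phi. \tag{8}$$

**Proof:** The multiplicative group generated by the $u_j$, taken modulo constants, is finitely generated and torsion-free. Let $w$ represent a basis. This gives (7), and (6) applies. Now adjoin the members of $\phi$ one at a time to the list $(w,\log w)$. A function algebraic over its predecessors has its gradient in the span of theirs. So each step that raises the rank also raises the transcendence degree. □

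We also use two standard facts about fields of characteristic zero [11, Chapter VIII]. A derivation extends to any larger field. If $L$ is finitely generated over a subfield $L'$, the derivations of $L$ that vanish on $L'$ form a vector space over $L$ of dimension $\operatorname{td}(L/L')$, and an element annihilated by all of them is algebraic over $L'$.

Suppose that phases $(t_k,x_k)$ satisfy (5) with a common $\alpha$. Put

$$a_l=\exp\alpha_l,\qquad u_{ik}=\exp\!\big(-e^{(i)}_{t_k}(x_k)-\beta g^{(i)}_{t_k}(x_k,E)\big).$$

If $A_i$ is column $i$ of $A$, then (5) becomes

$$x_{ik}=u_{ik}\,a^{A_i}/\sigma_{it_k}. \tag{9}$$

Let $\delta$ be a derivation that vanishes on $\mathbb R$ and on the $u_{ik}$, and write $\zeta_l=\delta a_l/a_l$. From (9) and $\sum_i x_{ik}=1$ we obtain

$$\delta x_{ik}=x_{ik}(A^T\zeta)_i,\qquad \zeta^TAx_k=0. \tag{10}$$

**Theorem 1 (Finiteness)** *For every rational model and every $(\beta,b)\in J\times B$, the contact set is finite. Moreover, only finitely many multipliers and phases occur among all the KT points of $P(\beta,b)$.*

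**Proof:** Here $\beta$ and $E$ are constants. First fix $\alpha$ and $\eta$, and regard $x$ as a function on a cell of the solution set of (5). Apply Lemma 2 to the corresponding functions $u$. By (9), $\mathbb R(u)$ contains $x$, and therefore contains $\log u$. Since $\operatorname{td}\mathbb R(u)\le r$ by (7), inequality (8) gives $\operatorname{rk}u=0$. Hence $x$ is constant on the cell, and (5) has finitely many solutions.

It remains to show that only finitely many $\alpha$ occur at KT points. By Carathéodory's theorem each of them occurs at a KT point with $K\le m$, so we may fix $K$ and the classes $t_k$. Regard $(\alpha,x,y)$ as functions on a cell of the resulting set of KT points.

Let $\delta$ be a derivation of $\mathbb R(u,a,y)$ vanishing on $\mathbb R(u)$. Apply it to the balance equation in (3), multiply by $\zeta^T$ and use (10). The result is

$$\sum_{k}\sum_i y_kx_{ik}(A^T\zeta)_i^2=0.$$

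The functions are real and $y_kx_{ik}>0$, so $A^T\zeta=0$ and hence $\zeta=0$. Thus $a$ is algebraic over $\mathbb R(u)$, and $\operatorname{td}\mathbb R(u,a)\le r$. Inequality (8), with $\phi=(u,a)$, shows that $a$ is constant on the cell. □

We now let $\beta$ and $b$ vary. The multiplier $\alpha$ of Lemma 1 is a definable function of $(\beta,b)$, and the contact sets form a definable family of finite sets. Order each contact set by class and then lexicographically. Almost every $(\beta,b)$ then lies in one of finitely many open cells $U$ on which, after a renumbering,

- $C(\beta,b)=\{(t_k,x_k):1\le k\le K\}$, with $K$ and the $t_k$ constant;
- $\alpha$ and the $x_k$ are analytic;
- the matrix $(Ax_1,\dots,Ax_K)$ has constant rank $\rho$, and its first $\rho$ columns are independent.

We call such a cell a *region*.

Fix a region. Let $u$ be the list of all the $u_{ik}$ and all the $E_l$, and choose $w$, $\nu$ and $\gamma$ as in Lemma 2. Let $L=\mathbb R(u,a)$. By (9), $L$ contains every $x_{ik}$.

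**Theorem 2 (Rigidity)** *On every region of a rational model the following hold.*

*(i) The functions $w_1,\dots,w_r$ are algebraically independent, $\operatorname{td}L=r+m-\rho$, and $\beta$ is transcendental over $L$.*

*(ii) $\operatorname{rk}(\beta,x_1,\dots,x_K)=m+1-\rho$.*

*(iii) There is a vector $\xi\in L^r$ of analytic functions such that $g^{(i)}_{t_k}(x_k,E)=\nu_{ik}^T\xi$ for all $i$ and $k$. If the model is enthalpic, then every $\gamma_j$ equals $1$.*

*(iv) If $c\in L^K$ and $\sum_k c_kAx_k=0$, then*

$$\sum_{k}\sum_i c_kx_{ik}\nu_{ik}=0\qquad\text{and}\qquad\sum_k c_k\,g_{t_k}(x_k,E)=0. \tag{11}$$

**Proof:** Each member of the list $u$ satisfies

$$\log u_j=-s_j-\beta h_j,\qquad s_j,h_j\in L. \tag{12}$$

For $u_{ik}$ we take $s_j=e^{(i)}_{t_k}(x_k)$ and $h_j=g^{(i)}_{t_k}(x_k,E)$. For $E_l$ we take $s_j=0$ and $h_j=-\lambda_l$. Lemma 2 therefore applies to $\phi=(\beta,u,a)$, for which $\mathbb R(\phi)=L(\beta)$.

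We first bound the rank from below. By Lemma 1(ii), $b=\sum_{k\le\rho}y_kAx_k$ for some analytic functions $y_k$, which may be negative. Thus the $m+1$ independent variables $(\beta,b)$ are analytic functions of $\phi$ and $y_1,\dots,y_\rho$. It follows that

$$\operatorname{rk}\phi\ge m+1-\rho. \tag{13}$$

Next we bound the transcendence degree from above, along the tower

$$\mathbb R\subset\mathbb R(u)\subset L\subset L(\beta).$$

The first step has degree at most $r$, since $\mathbb R(u)=\mathbb R(w)$. A derivation of $L$ vanishing on $\mathbb R(u)$ is determined by $\zeta\in L^m$, and (10) confines $\zeta$ to a subspace of dimension $m-\rho$. So the second step has degree at most $m-\rho$. The third has degree at most $1$. Together with (8) and (13) this gives

$$r+m+1-\rho\ \le\ r+\operatorname{rk}\phi\ \le\ \operatorname{td}L(\beta)\ \le\ r+(m-\rho)+1.$$

Every one of these bounds is therefore attained, which proves (i). It also proves (ii), because $\phi$ and $(\beta,x_1,\dots,x_K)$ are analytic functions of each other, by (5) and (9).

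Since the $w_l$ are monomials in $u$, (12) gives $\log w=-\hat s-\beta\xi$. The entries of $\hat s$ are integer combinations of the $s_j$, and those of $\xi$ are integer combinations of the $h_j$. Taking logarithms in (7),

$$\log\gamma_j=-(s_j-\nu_j^T\hat s)-\beta\,(h_j-\nu_j^T\xi).$$

Both brackets lie in $L$, and $\beta$ is transcendental over $L$. Hence $h_j=\nu_j^T\xi$. In an enthalpic model the first bracket is also zero, so $\gamma_j=1$. This proves (iii).

By (i), $w_l\,\partial/\partial w_l$ is a well-defined derivation of $\mathbb R(w)$. Extend it to a derivation $\delta$ of $L$, and define $\zeta$ from $\delta$ as before. By (7) and (9),

$$0=\delta\sum_i x_{ik}=\sum_i x_{ik}(\nu_{ik})_l+\zeta^TAx_k.$$

Multiplying by $c_k$ and summing over $k$ gives component $l$ of the first identity in (11). The scalar product of that identity with $\xi$ is the second, by (iii) and (4). □

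Parts (i) and (iii) have a simple meaning for an enthalpic model. The activity coefficients $1/u_{ik}$ are monomials, with coefficient $1$, in algebraically independent quantities. The real parameters of the model do not appear in this description.

**Corollary 1** *A rational model obeys the phase rule if $K=\rho$ on every region.*

**Proof:** If $K=\rho$, the balance equation determines the amounts $y_k\ge0$, so the equilibrium is unique by Lemma 1. No $y_k$ vanishes identically, for otherwise the argument for (13) would give $\operatorname{rk}\phi\ge m+2-\rho$. Discard the points where some $y_k$ vanishes or where the Jacobian in Theorem 2(ii) loses rank. They form a definable set with empty interior. □

## 4. The Phase Rule

Our two criteria concern models with *polynomial enthalpy*, by which we mean that $E$ is absent and

$$g_\eta(x)=\sum_{j=1}^M\theta_j\,g_{j\eta}(x), \tag{14}$$

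where the $g_{j\eta}$ are polynomials with integer coefficients and the $\theta_j$ are real parameters.

Regard each $g_j=(g_{j\eta})_{\eta\in\tau}$ as a function on $\tau\times X$. We call the parameter list *complete* if the real span of the $g_j$ and of the $m$ components of $(\eta,x)\mapsto Ax$ contains

- (C1) for each class $\eta$ and each $p$, the function equal to $x_p$ on class $\eta$ and to zero on the other classes;
- (C2) for each non-ideal class $\eta$ and each $p<q$, the function equal to $x_px_q$ on class $\eta$ and to zero on the other classes.

In words, the list includes the pure-substance enthalpies, up to the choice of reference states, and the binary Margules parameters. Any higher-order terms may be added. For the PEP with one class, (C1) holds automatically.

**Lemma 3** *Assume that the parameter list is complete. Let $(t_k,x_k)$, $1\le k\le\rho+1$, be distinct members of one contact set. Suppose that the kernel of $(Ax_1,\dots,Ax_{\rho+1})$ is spanned by one vector $c\neq0$. Then $\sum_k c_k\,g_{jt_k}(x_k)\ne0$ for some $j$.*

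**Proof:** Suppose that all these sums vanish. By (C1), $\sum_{k:\,t_k=\eta}c_kx_k=0$ for each $\eta$. So the part of $c$ belonging to any one class lies in the kernel, and is a multiple of $c$. Hence the support of $c$ lies in a single class $\eta$.

The support has at least two elements, since $Ax_k\ne0$. An ideal class has at most one contact point, by strict convexity, so $\eta$ is not ideal. By (C2), $\sum_k c_kx_{pk}x_{qk}=0$ for $p\ne q$. This also holds for $p=q$, because the sum of these expressions over all $q$ is $\sum_k c_kx_{pk}=0$.

Thus, for each $p$, the vector $(c_kx_{pk})_k$ is in the kernel and is a multiple of $c$. So $x_{pk}$ is the same for all $k$ in the support of $c$. This contradicts the distinctness of the phases. □

**Theorem 3 (Phase Rule for the PEP)** *Consider the PEP for an enthalpic model with polynomial enthalpy (14) and a complete parameter list.*

*(i) Let $\mathbb K$ be the field generated over $\mathbb Q$ by the $\sigma_{i\eta}$. If $\theta_1,\dots,\theta_M$ are linearly independent over $\mathbb K$, then the model obeys the phase rule.*

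*(ii) Suppose that every $\sigma_{i\eta}$ equals $1$. Suppose also that each $g_{j\eta}$ has degree at most $d$, and that the absolute values of its coefficients sum to at most $\Lambda$. Then the model obeys the phase rule unless $\sum_j N_j\theta_j=0$ for some integers $N_j$, not all zero, with*

$$|N_j|\le(n+1)\,\Lambda\,(n!)^{d+1}.$$

**Proof:** Suppose that the rule fails. By Corollary 1 there is a region with $K>\rho$. We work with its first $\rho+1$ phases. In both parts, let $d$ bound the degrees of the $g_{j\eta}$. Since $A=I$, equation (9) and Theorem 2(iii) give

$$x_{ik}=a_i\kappa_{ik},\qquad \kappa_{ik}=w^{\nu_{ik}}/\sigma_{it_k}.$$

The matrix $\kappa$ has rank $\rho$, and its first $\rho$ columns are independent. Choose a set $I_0$ of $\rho$ rows for which

$$D=\det(\kappa_{ik})_{i\in I_0,\,k\le\rho}$$

is a non-zero element of $L$. Let $v=(a_i)_{i\notin I_0}$. The equations $\sum_i x_{ik}=1$ read

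$$\sum_{i\in I_0}a_i\kappa_{ik}=1-\sum_{i\notin I_0}a_i\kappa_{ik},\qquad 1\le k\le\rho. \tag{15}$$

By Cramer's rule each $Da_i$, and so each $Dx_{ik}$, is a Laurent polynomial in $(w,v)$ with coefficients in $\mathbb K$. In particular $L=\mathbb R(w,v)$. The list $(w,v)$ has $r+n-\rho$ members, so by Theorem 2(i) they are algebraically independent over $\mathbb R$.

For $1\le k\le\rho+1$, let $c_k$ be $(-1)^k$ times the minor of $\kappa$ with rows $I_0$ and columns $\{1,\dots,\rho+1\}\setminus\{k\}$. Then $c_{\rho+1}=\pm D$, and $\sum_k c_k\kappa_{ik}=0$ for $i\in I_0$. The other rows of $\kappa$ are combinations of these rows, so $\sum_k c_kx_k=0$. Define

$$\Phi_j=D^d\sum_{k=1}^{\rho+1}c_k\,g_{jt_k}(x_k).$$

Each $\Phi_j$ is a Laurent polynomial in $(w,v)$ over $\mathbb K$. By (11),

$$\sum_j\theta_j\Phi_j=0. \tag{16}$$

Lemma 3, applied at a point of the region where $D\neq0$, shows that some $\Phi_j$ is not zero. Choose a monomial that occurs in it, and for every $j$ let $N_j\in\mathbb K$ be the coefficient of that monomial in $\Phi_j$. By algebraic independence we may compare coefficients in (16). This gives the non-trivial relation $\sum_jN_j\theta_j=0$, and proves (i).

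In case (ii) all these Laurent polynomials have integer coefficients. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients, which is submultiplicative. Then $\|D\|\le\rho!$ and $\|c_k\|\le\rho!$. By (15),

$$\|Dx_{ik}\|\le\rho!\,(1+n-\rho)\le n!.$$

Hence $|N_j|\le\|\Phi_j\|\le(\rho+1)\,\rho!\,\Lambda\,(n!)^d$, and $\rho\le n$ gives the stated bound. □

**Corollary 2** *The PEP for the regular solution (2) obeys the phase rule unless $\sum_{p<q}N_{pq}\chi_{pq}=0$ for some integers $N_{pq}$, not all zero, with $|N_{pq}|\le(n+1)(n!)^3$.*

The exceptional regular solutions therefore lie in a finite, explicit union of rational hyperplanes, although the equations of equilibrium are transcendental. For example, the rule holds for every $n$ when the $\chi_{pq}$ are non-zero rational multiples of square roots of distinct primes. It also holds for every rational parameter vector outside these hyperplanes.

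A stronger arithmetic hypothesis allows reactions and excess entropy.

**Theorem 4 (Phase Rule for the CEP)** *Consider a rational model with polynomial enthalpy (14) and a complete parameter list. The matrix $A$, the constants $\sigma_{i\eta}$ and the functions $e_\eta$ may be any that are allowed in Section 2. If $\theta_1,\dots,\theta_M$ are algebraically independent over $\mathbb Q$, then the model obeys the phase rule.*

**Proof:** Suppose that $K>\rho$ on some region. Choose $c\in L^K$, supported on the first $\rho+1$ phases, with $c_{\rho+1}=1$ and $\sum_k c_kAx_k=0$. Evaluate $c$, $x$ and $\xi$ at one point of the region where they are all defined. From now on they are real numbers, and they satisfy Theorem 2(iii) and (11).

Fix $j$. By algebraic independence there is a derivation $\delta$ of the field $\mathbb R$ with $\delta\theta_j=1$ and $\delta\theta_l=0$ for $l\ne j$. It vanishes on $\mathbb Q$, so $\sum_i\delta x_{ik}=0$. For a polynomial $\psi$ with integer coefficients, the chain rule and (4) then give

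$$\delta\big(c_k\psi(x_k)\big)=\sum_i\psi^{(i)}(x_k)\,\delta(c_kx_{ik}).$$

Apply $\delta$ to the second identity in (11). Using Theorem 2(iii) and the fact that the $\nu_{ik}$ are integer vectors, we find

$$
\begin{aligned}
0&=\sum_k c_k\,g_{jt_k}(x_k)+\sum_k\sum_i g^{(i)}_{t_k}(x_k)\,\delta(c_kx_{ik})\\
&=\sum_k c_k\,g_{jt_k}(x_k)+\xi^T\,\delta\Big(\sum_k\sum_i c_kx_{ik}\nu_{ik}\Big).
\end{aligned}
$$

The last term is zero by the first identity in (11). So $\sum_k c_k\,g_{jt_k}(x_k)=0$ for every $j$, contrary to Lemma 3. Corollary 1 completes the proof. □

Note that the entropy terms of the non-ideal classes may be chosen after $\theta$, and may have any degree. No such choice produces a violation on an open set of temperatures and feeds.

We now drop all arithmetic hypotheses. The phase rule can then fail, but in an enthalpic model the number of phases of each class remains bounded in terms of $n$ alone.

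**Theorem 5 (Number of Phases)** *For every enthalpic rational model, with or without reactions, and for almost every $(\beta,b)$, the contact set contains at most*

$$N(n)=\frac{n!\,(n+1)!}{2^n}$$

*phases of each class.*

**Proof:** Fix a region and a class $\eta$. Put $d_0=-1$ and $d_i=a^{A_i}/\sigma_{i\eta}$ for $1\le i\le n$. Let $\Gamma=\{w^\nu:\nu\in\mathbb Z^r\}$. By (9) and Theorem 2(iii), a phase $k$ of class $\eta$ has $x_{ik}=d_iw^{\nu_{ik}}$. It therefore gives a solution of

$$d_0\omega_0+d_1\omega_1+\dots+d_n\omega_n=0,\qquad\omega_i\in\Gamma, \tag{17}$$

with $\omega_0=1$. Distinct phases give non-proportional solutions. No non-empty proper subsum of (17) vanishes, because all the $x_{ik}$ are positive. Call a solution with this property *non-degenerate*.

Equation (17) is a unit equation over a function field; see [7] for the general theory. Here a valuation argument suffices. The $w_l$ are algebraically independent, so $\mathbb R(w)$ has a valuation with $\operatorname{val}(w^\nu)=\nu$, where $\mathbb Z^r$ is ordered lexicographically. Extend it to $L$, enlarging the value group if necessary [11, Chapter XII]. It is injective on $\Gamma$.

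We claim that, for any non-zero $d_0,\dots,d_n\in L$, equation (17) has at most $N(n)$ non-degenerate solutions up to proportionality. This is clear for $n=1$. Let $n\ge2$. In a vanishing sum the least valuation is attained by two terms, say $i<j$. The ratio $\omega=\omega_j/\omega_i$ then has valuation $\operatorname{val}d_i-\operatorname{val}d_j$, so it is determined by the pair $(i,j)$.

Replace these two terms by the single term $(d_i+d_j\omega)\omega_i$. Its coefficient is non-zero, by non-degeneracy. We obtain a non-degenerate solution of an equation with $n$ terms, whose coefficients depend only on $(i,j)$, and this solution determines the original one. By induction there are at most $\binom{n+1}{2}N(n-1)=N(n)$ solutions. □

## 5. Examples and Consequences for Computation

All the examples concern the PEP with one class and $f=S+\beta g$, where $S(x)=\sum_ix_i\log x_i$.

The first three rest on one observation. Let $g$ be a polynomial whose minimizers on $\bar X$ are finitely many points $z_1,\dots,z_K$ spanning $\mathbb R^n$, and let $\ell$ be a linear function. Since $S-\ell$ is bounded, the global minimizers of $f-\ell$ approach $\{z_1,\dots,z_K\}$ as $\beta\to\infty$. Suppose that for *each* $k$ there is a global minimizer $x_k(\beta)$ tending to $z_k$. Then, for all large $\beta$ and all $b$ near $\sum_kz_k$, the equation $\sum_ky_kx_k(\beta)=b$ has a strictly positive solution. By Lemma 1, $K$ phases coexist on an open set of $(\beta,b)$. If $K>n$, the equilibrium there is not unique.

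**Example 1 ($n!$ phases).** Choose $z\in X$ with distinct coordinates, and let

$$g(x)=\sum_{j=2}^n\Big(\sum_ix_i^j-\sum_iz_i^j\Big)^2.$$

The minimizers of $g$ are the $n!$ permutations of $z$, and they span $\mathbb R^n$. By symmetry the observation applies with $\ell=0$. Thus the bound in Theorem 5 cannot be lowered below $n!$, and the best possible bound is $n^{\Theta(n)}$.

**Example 2 (an exceptional regular solution).** Label ten substances by the vertices of the Petersen graph, and let $Q$ be its adjacency matrix. In (2), take $\chi_{pq}=-1$ on edges and $\chi_{pq}=1$ on non-edges. On $\bar X$ we then have $g=\frac12-x^T(Q+\frac12I)x$. By Bomze's form of the Motzkin–Straus theorem [5], the minimizers of this function are exactly the uniform distributions on maximum cliques. Here these are the 15 edges. They span $\mathbb R^{10}$ because the graph is connected and not bipartite. The graph is edge-transitive, so the observation applies with $\ell=0$, and 15 phases coexist. Hence Corollary 2 needs some hypothesis on the parameters.

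**Example 3 (failure without symmetry).** Take $n=8$ and weights $\pi_i=i/36$. Let

$$g(x)=\sum_{i=1}^8\pi_i\,W(x_i/\pi_i),\qquad W(s)=(s-\tfrac12)^2(s-\tfrac32)^2.$$

Put $\ell(x)=\sum_ix_i\log\pi_i$ and $s_i=x_i/\pi_i$. Then

$$f-\ell=\sum_i\pi_i\,\psi(s_i),\qquad\psi(s)=s\log s+\beta W(s).$$

A zero of $g$ in $\bar X$ has $s_i=\frac32$ on a set $T\subset\{1,\dots,8\}$ whose elements sum to 18, and $s_i=\frac12$ elsewhere. There are 14 such sets. Seven are obtained by adjoining 8 to

$$\{3,7\},\ \{1,2,7\},\ \{4,6\},\ \{1,3,6\},\ \{1,4,5\},\ \{2,3,5\},\ \{1,2,3,4\}, \tag{18}$$

and the other seven are the complements of these.

The 14 zeros span $\mathbb R^8$. Indeed, let $(v_i/\pi_i)_i$ be orthogonal to all of them. Using each $T$ together with its complement, we get $\sum_{i\in T}v_i=0$ for every $T$. So $v$ has equal sums over the sets (18). This gives in turn $v_3=v_1+v_2$, $v_4=v_1+v_3$, $v_2=2v_1$, and then $v_i=iv_1$ for all $i\le7$. A set $T$ not containing 8 now gives $18v_1=0$, and it follows that $v=0$.

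Around each zero, consider the box in which every $s_i$ changes by at most $\frac1{10}$. The function $\psi$ is strictly convex on both of the intervals involved. By Jensen's inequality, the minimizer of $f-\ell$ over the points of $\bar X$ in the box has $s_i$ constant on $T$ and constant off $T$. Both sets have weight $\frac12$, so the minimum value is

$$\min_{|t-1/2|\le1/10}\ \tfrac12\big(\psi(1+t)+\psi(1-t)\big).$$

This does not depend on $T$. For large $\beta$ each box therefore contains a global minimizer, and 14 phases coexist on an open set of temperatures and feeds.

No permutation of the substances other than the identity preserves $f$, even up to an affine function. Such a permutation would preserve the quartic form $\sum_i\pi_i^{-3}x_i^4$ on the hyperplane $\sum_ix_i=0$. Evaluating at differences of unit vectors, it would preserve each sum $\pi_i^{-3}+\pi_j^{-3}$, and hence each $\pi_i$. The failure of the phase rule here comes from the integer relations among the weights.

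**Example 4 (exceptional temperatures).** Let $n=2$, and view $S$ as a function of $x_1$. Let $H$ be the polynomial of degree less than $2K$ that matches $S$ and $S'$ at $K$ points of $(0,1)$. The derivative of $S$ of order $2K$ is positive. By the remainder formula for Hermite interpolation, $S-H\ge0$, with equality at the $K$ points. Taking $g=-H$ gives $K$ coexisting phases at $\beta=1$, for any $K$. So Theorem 5 does not extend to every temperature.

**Example 5 (the role of rationality).** Let $n=3$ and $g=S^2$, which is definable and is analytic on $X$. For $\log2<1/(2\beta)<\log3$, the minimizers of $f$ form the closed curve $S=-1/(2\beta)$ in $X$. Every feed inside this curve has an infinite contact set. So Theorems 1 and 5 do not follow from analyticity and definability alone.

### 5.1. The Output of a Global Optimization Algorithm

**Corollary 3** *(i) Given the local and global procedures assumed in [12], the GILO algorithm terminates at an equilibrium for every rational model and every $(\beta,b)\in J\times B$.*

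*(ii) If the model obeys the phase rule, then for almost every $(\beta,b)$ the output does not depend on the choices made by those procedures, once identical phases are merged. Moreover, for any sequence of feasible points whose GFE tends to the minimum, the measures placing mass $y_k$ at $(t_k,x_k)$ converge weakly to the measure of the equilibrium.*

**Proof:** By [12, Theorem 4], GILO terminates at a global minimum if the problems with at most $m$ phases have finitely many KT values. Theorem 1 supplies this hypothesis, which proves (i).

The first claim in (ii) is uniqueness. For the second, the total amounts are bounded, because the row space of $A$ contains a positive vector. Hence every subsequence of the measures has a weak limit point on $\tau\times\bar X$. Under such a limit, the integral of $Ax$ is $b$ and the integral of $f_\eta-\alpha^TAx$ is zero. So the limit is carried by the contact set, and the independence of the vectors $Ax_k$ determines it. □

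Part (i) can also be deduced from the Sard theorem for definable functions [4]. Part (ii) gives what is asked for in [12]: under the hypotheses of Theorem 3 or Theorem 4, and at almost every temperature and feed, convergence of the objective value implies convergence of the solution itself.

## 6. Conclusions

We have given explicit arithmetic conditions under which a model with polynomial enthalpy obeys the Gibbs phase rule at almost every temperature and feed. For a regular solution, a persistent failure requires an integer relation of bounded size among the interaction parameters. Example 3 shows, for a quartic enthalpy, that integer relations can cause failure with no symmetry among the substances. For every enthalpic rational model, the number of phases of one class is bounded, at almost every temperature and feed, by a function of $n$ alone.

Our conditions are sufficient, and they are not necessary. The bound in Corollary 2 is large, so parameters quoted to only a few digits will usually satisfy one of the excluded relations. It would be useful to know which relations actually produce additional phases. The gap between $n!$ and $N(n)$ also remains.

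The Wilson, UNIQUAC and UNIFAC models and the cubic equations of state contain further logarithms, and they are not covered. For them the equilibrium conditions do not reduce to (9) and (12), so the count in Theorem 2 would have to be replaced.
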